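\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newcommand{\one}{\mathds{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\e}{\mathrm{e}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}

\begin{document}

\title[Exact strong converse exponent for bipartite channels with state]
{Exact Strong Converse Exponent for Entanglement-Assisted Communication over
Bipartite Quantum Channels with Quantum State Information at the Sender}
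\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convex splitting yields codes for quantum channels whose sender is entangled with an internal
state of the channel. Their rate is a packing term minus a covering term. We prove that this
trade-off is optimal in the strong converse sense and determine the exact strong converse
exponent. The result holds for entanglement-assisted communication in one direction over any
finite-dimensional memoryless bipartite channel. Both parties may have inputs and outputs and
act adaptively, the sender holds her quantum state information in advance, and backward quantum
communication is free. The exponent is given by a difference of two sandwiched R\'enyi
quantities for a single use of the channel, optimized over auxiliary registers of unrestricted
finite dimension. It is positive at every rate above the capacity, which we also determine. In
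particular, we obtain exponential strong converses for the fully quantum Gel'fand--Pinsker
capacity of Dupuis and for the entanglement-assisted capacity of bipartite gates of Bennett,
Harrow, Leung, and Smolin.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\emph{Convex splitting} \cite{ADJ17} and \emph{position-based coding} \cite{AJW19a} reduce many
coding problems to a covering step and a packing step. Cheng and Gao \cite{CG23} analyzed the
covering step with weighted noncommutative $L_p$ norms and derived error exponents for five
tasks. They observed that these applications give achievability only, and asked how the method
could serve converse analysis. Their last task is the \emph{fully quantum Gel'fand--Pinsker
channel} $\cN_{SA\to B}$, where the sender controls the input $A$ and holds a purification of
the second input $S$. Its entanglement-assisted capacity is \cite{Dup09}
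\begin{align}\label{eq:GP}
 \sup_{\nu_{XSA}:\ \nu_S=\vartheta_S}\left\{I(X:B)_{\cN(\nu)}-I(X:S)_\nu\right\},
\end{align}
where $\vartheta_S$ is the state of $S$. A similar difference is the entanglement-assisted
capacity of a \emph{bipartite gate or channel}, to which the receiver also supplies an input $D$
\cite{BHLS03,CLL06}:
\begin{align}\label{eq:BHLS}
 \sup_{\nu_{XUAD}}\left\{I(X:UB)_{\cN(\nu)}-I(X:UD)_\nu\right\}.
\end{align}

To our knowledge, only weak converses have been published for these two formulas in general. For
an ordinary channel, the strong converse follows from the reverse Shannon theorem
\cite{BDH14,BCR11}, or from additivity of a R\'enyi information and compactness \cite{GW15}.
Neither argument carries over directly. No simulation at the capacity is available, and the
auxiliary registers $X$ and $U$ have no known dimension bound.

We study a model that contains both problems. A \emph{bipartite channel with state} is a pair
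$\W=(\cN_{SAD\to FB},\vartheta_{S'S})$ on finite-dimensional registers. In each use, Alice
supplies $A$ and receives $F$, while Bob supplies $D$ and receives $B$. The register $S$ comes
from a fresh copy of $\vartheta_{S'S}$, and Alice holds all copies of $S'$ from the start.
Entanglement, adaptive local operations, and quantum communication from Bob to Alice are free.
Let $P(n,M)$ be the optimal probability of transmitting one of $M$ equally likely messages from
Alice to Bob in $n$ uses. We ask:
\begin{align}
 &\textbf{Is there one rate at which $P(n,\lceil\e^{nr}\rceil)$ drops from $1$ to $0$?}
 \tag{Q1}\label{eq:Q1}\\
 &\textbf{How fast does $P(n,\lceil\e^{nr}\rceil)$ decay above that rate?}
 \tag{Q2}\label{eq:Q2}
\end{align}

For \eqref{eq:Q2}, we prove that (Theorems~\ref{theo:converse} \& \ref{theo:exact} of
Section~\ref{sec:exponent})
\begin{align}\label{eq:main}
 \lim_{n\to\infty}-\frac1n\log P\left(n,\lceil \e^{nr}\rceil\right)
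 =\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left(r-C_\alpha(\W)\right),
\end{align}
where
\begin{align}\label{eq:Calpha}
 C_\alpha(\W):=\sup_{J,\,\tau}\Big\{
 \underbrace{I^*_\alpha\big(\cN(J^\vartheta)_{XUB}\,\big\|\,\one_X\big)}_{\text{packing}}
 -\underbrace{\max_{\omega_S}D^*_\alpha\big(J^\omega_{SXUD}\,\big\|\,
 \omega_S\otimes\one_X\otimes\tau_{UD}\big)}_{\text{covering}}\Big\}.
\end{align}
Here $X$ and $U$ are arbitrary finite-dimensional registers, $J_{SAXUD}\neq0$ is positive
semi-definite, $\tau_{UD}$ is an invertible state, and $J^\omega:=\omega_S^{1/2}J\omega_S^{1/2}$
for a state $\omega_S$. The sandwiched R\'enyi divergence $D_\alpha^*$ and information
$I_\alpha^*$ are recalled in Section~\ref{sec:oneshot}. Only one use of $\W$ appears in
\eqref{eq:Calpha}. The converse half of \eqref{eq:main} holds at every blocklength, with no
prefactor.

For \eqref{eq:Q1}, we show that the capacity is (Theorems~\ref{theo:capacity} \& \ref{theo:sc}
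of Section~\ref{sec:rate})
\begin{align}\label{eq:C}
 C(\W):=\sup_{\nu_{SAXUD}:\ \nu_S=\vartheta_S}
 \left\{I(X:UB)_{\cN(\nu)}-I(XS:UD)_\nu-I(X:S)_\nu\right\},
\end{align}
and that $C_\alpha(\W)\to C(\W)$ as $\alpha\downarrow1$. Hence the exponent \eqref{eq:main} is
positive exactly when $r>C(\W)$. This gives exponential strong converses for \eqref{eq:GP} and
\eqref{eq:BHLS}. The optimal codes use neither $F$ nor backward communication, so feedback
changes neither the capacity nor the strong converse exponent.

The closest earlier results are as follows. When $S$ and $D$ are trivial, the converse in
\eqref{eq:main} is due to Gupta and Wilde \cite{GW15} and, with feedback, to Cooney, Mosonyi, and
Wilde \cite{CMW16}. Li and Yao \cite{LY24} proved its tightness. For the classical
Gel'fand--Pinsker channel \cite{GP80}, the strong converse is due to Tyagi and Narayan
\cite{TN09}. For the quantum version there are one-shot bounds \cite{AJW19a,AJW19b,CG23} and
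universal codes \cite{WMT26}. For bipartite channels, \cite{DKQ23} gives semidefinite upper
bounds on forward communication. Recent work determines the strong converse exponents of convex
splitting itself \cite{CGLQ26,LL26}, of state splitting and merging \cite{LL26,BCRT26}, and of
private communication \cite{CHT26}. Strong converses for unassisted point-to-point channels are
proved in \cite{CT26,BT26}.

The proof has three parts. First, we follow a R\'enyi information through the protocol, as in
amortization arguments \cite{BHLS03,WBHK20}. The channel states not yet used are counted as part
of the message, with a weight chosen by a minimax argument. Second, we expand the change of this
information around $\alpha=1$, with an error independent of both $|X|$ and $|U|$. The tilting in
this step follows the chain rule of Dupuis, Fawzi, and Renner \cite{DFR20}, and it leads to
operator products of the type in \cite{BSW15}. Third, we construct matching codes. Their success
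probabilities are exponentially small, so additive approximations are not sufficient. We use
operator inequalities instead, obtained from fixed-point equations as in \cite{HT16,CG23} and
from the operator Chernoff bound \cite{AW02}. The communication spent on covering is recovered
by chaining blocks, as in \cite{BHLS03}.

\medskip
Section~\ref{sec:oneshot} defines the model and proves three one-shot lemmas.
Section~\ref{sec:exponent} answers \eqref{eq:Q2} and Section~\ref{sec:rate} answers
\eqref{eq:Q1}. Section~\ref{sec:app} gives applications, and Section~\ref{sec:conclusion}
discusses what remains open.

\section{Preliminaries and One-Shot Bounds}\label{sec:oneshot}

All registers are finite-dimensional and logarithms are natural. We write $\cS(Y)$ for the states
on $Y$, $\cS_+(Y)$ for the invertible states, $\pi_Y:=\one_Y/|Y|$, and $H$ for the von Neumann
entropy. Subscripts on a positive operator denote its marginals. Throughout,
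\begin{align*}
 \alpha>1,\qquad s:=\frac{\alpha-1}{\alpha}\in(0,1),\qquad\text{so that}\quad\alpha(1-s)=1.
\end{align*}
For $\theta\geq0$, not necessarily normalized, we put \cite{MDS13,WWY14,HT16}
\begin{align*}
 D_\alpha^*(\theta\|\sigma):=\frac1s\log\big\|\sigma^{-s/2}\theta\sigma^{-s/2}\big\|_\alpha,
 \qquad
 I_\alpha^*(\theta_{XY}\|\zeta_X):=\inf_{\tau\in\cS_+(Y)}
 D_\alpha^*(\theta_{XY}\|\zeta_X\otimes\tau_Y),
\end{align*}
with inverses taken on the support of $\sigma$, which is assumed to contain that of $\theta$.
We mostly use the mixed norm (see \cite{DJKR06})
\begin{align*}
 \|\theta\|_{X|Y}:=\inf_{\tau\in\cS_+(Y)}\big\|\tau_Y^{-s/2}\theta_{XY}\tau_Y^{-s/2}\big\|_\alpha
 =\e^{sI^*_\alpha(\theta_{XY}\|\one_X)},
\end{align*}
in which any register absent from the subscript is traced out.

We assume that $\vartheta_{S'S}$ is pure and $\vartheta_S>0$. This loses no generality: one can
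add to $S$ a purifying register that $\cN$ ignores, and then restrict $S$ to the support.

\begin{defn}[Codes]\label{defn:code}
An $(n,M)$ code for $\W$ proceeds as follows.
\begin{enumerate}[1.]
 \item Alice receives a uniform message $m\in[M]$ and the registers $S_1',\dots,S_n'$ of
 $\vartheta^{\otimes n}$. She shares with Bob an arbitrary state independent of these.
 \item For $i=1,\dots,n$, the parties apply local operations, and Bob may send any quantum
 register to Alice. They then supply $A_i$ and $D_i$. The channel acts on $S_iA_iD_i$ and returns
 $F_i$ to Alice and $B_i$ to Bob.
 \item Bob measures his registers and outputs $\hat m$.
\end{enumerate}
The supremum of $\Pr\{\hat m=m\}$ is $P(n,M)$. A code is \emph{plain} if Alice prepares
$A_1,\dots,A_n$ at the outset and Bob sends nothing. A \emph{seeded} $(n,K,L,p)$ code is a plain
code with $L$ messages whose encoder also outputs a classical \emph{seed} $k\in[K]$. The seed is
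given to Bob before the first use, and every message is then decoded with probability at least
$p$.
\end{defn}

Seeded codes are an intermediate tool only. When $D$ is trivial, plain codes are the block codes
of \cite[\S5.5]{CG23}.

For a pair $(J,\tau)$ as in \eqref{eq:Calpha}, define
\begin{align*}
 f_{J,\tau}(\omega):=\Tr\left[\left(\big(\omega^{\frac1{2\alpha}}\otimes\tau^{-\frac s2}\big)
 J_{SXUD}\big(\omega^{\frac1{2\alpha}}\otimes\tau^{-\frac s2}\big)\right)^\alpha\right].
\end{align*}
The covering term in \eqref{eq:Calpha} equals $\frac1{\alpha-1}\log\max_\omega f_{J,\tau}(\omega)$.
Call the pair \emph{normalized} if $\|\cN(J^\vartheta)\|_{X|UB}=1$. Since \eqref{eq:Calpha} is
invariant under scaling of $J$,
\begin{align}\label{eq:formulation}
 \e^{-\alpha sC_\alpha(\W)}=\inf_{(J,\tau)\text{ normalized}}\ \max_{\omega\in\cS(S)}
 f_{J,\tau}(\omega).
\end{align}

The first lemma bounds the effect of one channel use.

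\begin{lemm}[One-use inequality]\label{lemm:oneuse}
If $C_\alpha(\W)<\infty$, there is an operator $\Gamma$ on $S$ with
$\|\Gamma\vartheta_S\Gamma^\dagger\|_\alpha=1$ such that, for all registers $X,U$ and all
$\theta_{SAXUD}\geq0$,
\begin{align*}
 \|\cN(\theta)\|_{X|UB}\leq \e^{sC_\alpha(\W)}\,\big\|\Gamma\theta\Gamma^\dagger\big\|_{XS|UD}.
\end{align*}
\end{lemm}

The second lemma takes the place of a dimension bound on the auxiliary registers.

\begin{lemm}[Uniform expansion]\label{lemm:expansion}
There is an absolute constant $c_0$ with the following property. Let $Z$ be Hermitian on $S$, put
$\Lambda:=\|Z\|_\infty+4\log(|S||D||B|/s)$, and suppose $s\leq\frac12$ and $s\Lambda\leq\frac15$.
Let $\nu_{XU}$ be an invertible state and $\Xi:=\nu_U^{s/2}\nu_{XU}^{-s/2}$. Then every extension
$\nu_{XUB}$ and every invertible extension $\nu_{XUSD}$ satisfy
\begin{align}
 \frac1s\log\big\|\Xi\,\nu_{XUB}\,\Xi^\dagger\big\|_{X|UB}
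 &\leq H(X|U)_\nu-H(X|UB)_\nu+c_0s\Lambda^2,\label{eq:exp_out}\\
 \frac1s\log\big\|\e^{sZ/2}\Xi\,\nu_{XUSD}\,\Xi^\dagger\e^{sZ/2}\big\|_{XS|UD}
 &\geq H(X|U)_\nu-H(XS|UD)_\nu+\Tr[Z\nu_S]-c_0s\Lambda^2.\label{eq:exp_in}
\end{align}
\end{lemm}

The third lemma is a covering and packing construction with no additive error.

\begin{lemm}[One-shot code]\label{lemm:code}
Let $J_{SAXUD}\geq0$ and $0\leq T_{XUB}\leq\one$. Suppose that, for a nonzero projection $\Pi$ on
$UD$ and $t,\beta,\mu>0$,
\begin{align}\label{eq:flat}
 J_S\leq t\one_S,\qquad J_{SXUD}\leq\beta\,\one_{SX}\otimes\frac{\Pi}{\Tr\Pi},\qquad
 \Tr_XT\leq\mu\one_{UB}.
\end{align}
Then, with $\ell:=\log|SXUDB|$, there is a seeded $(1,K,L,p)$ code such that
\begin{align*}
 \left(\frac LK\right)^sp\geq\frac{\Tr\left[T\,\cN(J^\vartheta)\right]}
 {4(2+\ell)^2\,t^{1-s}(\beta\mu)^s}.
\end{align*}
\end{lemm}

The three lemmas are proved in Section~\ref{sec:proofs}.

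\subsection{Preliminaries}

We use the following known results.

\begin{fact}[Mixed norm \cite{MDS13,FL13,Bei13}]\label{fact:norm}
The quantity $\|\theta\|_{X|Y}$ is homogeneous and monotone in $\theta\geq0$, and invariant under
isometries on $X$ or on $Y$. It does not increase under channels on $Y$. If $Y=\bigoplus_jY_j$
and $\theta=\bigoplus_j\theta_j$, then $\|\theta\|_{X|Y}=\sum_j\|\theta_j\|_{X|Y_j}$.
\end{fact}

\begin{fact}[Epstein's theorem \cite{Eps73}]\label{fact:epstein}
For every matrix $O$, the map $\omega\mapsto\Tr[(O^\dagger\omega^{1/\alpha}O)^\alpha]$ is concave
on positive semi-definite matrices.
\end{fact}

\begin{fact}[Operator Chernoff bound \cite{AW02}, {\cite[Theorem 5.1.1]{Tro15}}]
\label{fact:chernoff}
Independent random $d\times d$ matrices with $0\leq Y_k\leq b\one$ satisfy
$\mathds E\|\sum_kY_k\|_\infty\leq2\|\sum_k\mathds EY_k\|_\infty+b\log d$.
\end{fact}

\begin{fact}[Convex splitting {\cite[\S4.1]{CG23}}]\label{fact:split}
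For a state $\rho_{YS}$, $\tau\in\cS_+(Y)$, $K\in\mathds N$, and $\alpha\in(1,2]$,
\begin{align*}
 \frac12\Big\|\frac1K\sum_{k=1}^K\rho_{Y_kS}\otimes\bigotimes_{j\neq k}\tau_{Y_j}
 -\tau^{\otimes K}\otimes\rho_S\Big\|_1
 \leq\e^{-s\left(\log K-D_\alpha^*(\rho_{YS}\|\tau_Y\otimes\rho_S)\right)}.
\end{align*}
\end{fact}

\begin{fact}[Elementary tools]\label{fact:tools}
The following hold.
\begin{enumerate}[(i)]
 \item\label{item:twirl} The $|Y|^2$ Heisenberg--Weyl unitaries $V$ on $Y$ commute up to phases,
 and the average of $V\theta_{YR}V^\dagger$ is $\pi_Y\otimes\theta_R$. In particular,
 $\theta_{YR}\leq|Y|^2\pi_Y\otimes\theta_R$ for $\theta\geq0$.
 \item\label{item:steer} Let $\theta^k_{YA}\geq0$ and $\sum_k\theta_Y^k\leq\rho_Y$. The holder of
 a purification of $\rho_Y$ has an instrument that produces the subnormalized state
 $\theta^k_{YA}$ on outcome $k$ and has one further outcome.
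 \item\label{item:pinch} For $G\geq0$, we have
 $(\sum_{i=1}^vO_i)G(\sum_{i=1}^vO_i)^\dagger\leq v\sum_{i=1}^vO_iGO_i^\dagger$. The number of
 distinct eigenvalues of $G^{\otimes n}$ is at most polynomial in $n$.
 \item\label{item:dual} For a vector $|\psi\rangle_{YR}$, we have
 $\big\|\Tr_R|\psi\rangle\langle\psi|\big\|_\alpha
 =\max_{\kappa\in\cS(R)}\big\|\kappa^{s/2}|\psi\rangle\big\|^2$.
\end{enumerate}
\end{fact}

We also need two stationarity conditions. The first is from \cite{HT16}. Both are proved in
Appendix~\ref{app:fixed}.

\begin{prop}[Fixed points]\label{prop:fixed}
The following hold.
\begin{enumerate}[(i)]
 \item\label{item:fix_out} If $\rho_{XY}\geq0$, $\rho_Y>0$, and $\|\rho\|_{X|Y}=1$, then there is
 $\sigma\in\cS_+(Y)$ with $\Tr_X[(\sigma^{-s/2}\rho\sigma^{-s/2})^\alpha]=\sigma$.
 \item\label{item:fix_in} Let $\rho_{SY}\geq0$ be nonzero,
 $f(\omega):=\Tr[(\omega^{1/(2\alpha)}\rho\,\omega^{1/(2\alpha)})^\alpha]$, and
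 $N^\alpha>\max_{\omega\in\cS(S)}f(\omega)$. Then there is $\omega\in\cS_+(S)$ with
 $\Tr_Y[(\omega^{1/(2\alpha)}\rho\,\omega^{1/(2\alpha)})^\alpha]\leq N^\alpha\omega$.
\end{enumerate}
\end{prop}

\subsection{Proofs of the One-Shot Bounds}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lemm:oneuse}]
Let $\mathcal K$ be the set of functions $f_{J,\tau}$ of normalized pairs. Each is continuous, and
concave by Fact~\ref{fact:epstein}. We claim that $\mathcal K$ is convex. Take two normalized
pairs and positive weights with $\lambda_1+\lambda_2=1$. Embed both $X$ registers in a common one,
and set
\begin{align*}
 U=U_1\oplus U_2,\qquad J=\lambda_1J_1\oplus\lambda_2J_2,\qquad
 \tau=\lambda_1\tau_1\oplus\lambda_2\tau_2.
\end{align*}
This pair is normalized by Fact~\ref{fact:norm}. Since $\alpha(1-s)=1$, its function is
$\lambda_1f_{J_1,\tau_1}+\lambda_2f_{J_2,\tau_2}$, which proves the claim.

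The set $\cS(S)$ is compact and convex. Sion's minimax theorem \cite{Sio58}, applied to
$(f,\omega)\mapsto f(\omega)$ in \eqref{eq:formulation}, gives a state $\omega_\star$ with
$f(\omega_\star)\geq\e^{-\alpha sC_\alpha(\W)}$ for all $f\in\mathcal K$. By homogeneity, every
pair $(J,\tau)$ satisfies
\begin{align*}
 \|\cN(J^\vartheta)\|_{X|UB}\leq\e^{sC_\alpha(\W)}f_{J,\tau}(\omega_\star)^{1/\alpha}.
\end{align*}
Put $\Gamma:=\omega_\star^{1/(2\alpha)}\vartheta_S^{-1/2}$, so that
$\Gamma\vartheta_S\Gamma^\dagger=\omega_\star^{1/\alpha}$. The lemma follows by choosing
$J=\vartheta_S^{-1/2}\theta\vartheta_S^{-1/2}$ and taking the infimum over $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:expansion}]
We begin with two estimates. Let $|\nu\rangle_{YQR}$ be a unit vector with $\nu_Y,\nu_R>0$, and
let $\kappa_R\geq\epsilon\nu_R$ with $\epsilon>0$. Both $\Tr_Y[\nu_Y^{-1}|\nu\rangle\langle\nu|]$
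and $\Tr_R[\nu_R^{-1}|\nu\rangle\langle\nu|]$ are projections. Therefore
$\Delta:=\nu_Y^{-1}\otimes\kappa_R$ satisfies $\langle\nu|\Delta|\nu\rangle\leq|Q|\Tr\kappa$ and
$\langle\nu|\Delta^{-1}|\nu\rangle\leq|Q|/\epsilon$. By Jensen's inequality,
\begin{align}\label{eq:moment}
 \big\|\Delta^z|\nu\rangle\big\|\leq\big(|Q|\max\{\Tr\kappa,1/\epsilon\}\big)^{|\re z|},
 \qquad|\re z|\leq\tfrac12.
\end{align}
For $\kappa=\nu_R$ and $\epsilon=1$, this reads
\begin{align}\label{eq:moment2}
 \big\|\nu_Y^{-z}\nu_{YQ}^z|\nu\rangle\big\|\leq|Q|^{|\re z|},\qquad|\re z|\leq\tfrac12,
\end{align}
and the left side is the same for all purifications of $\nu_{YQ}$.

Next, let $h$ be an entire function with $h(0)=1$ and $|h(z)|\leq\e^{\Lambda|\re z|}$ for
$|\re z|\leq\frac12$. Since $\Lambda\geq2$, Cauchy's estimate on $|z|=1/\Lambda$ bounds its $k$th
Taylor coefficient by $\e\Lambda^k$. As $s\Lambda\leq\frac15$, we get $|h(s/2)-1|\leq\e/9$ and
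\begin{align}\label{eq:taylor}
 \log|h(s/2)|=\tfrac s2\re h'(0)+O(s^2\Lambda^2),
\end{align}
with an absolute constant.

To prove \eqref{eq:exp_out}, let $|\nu\rangle$ purify $\nu_{XUB}$ with $\nu_R>0$, and set
$\tau:=\nu_{UB}+s\,\nu_U\otimes\pi_B$. Then $\Tr\tau=1+s$, and by
Fact~\ref{fact:tools}-\ref{item:twirl},
\begin{align*}
 \frac{s}{|B|}\,\nu_U\otimes\one_B\leq\tau\leq\frac{|B|}{s}\,\nu_U\otimes\one_B.
\end{align*}
Operator monotonicity of powers gives $\|\tau^{-z}\nu_U^z\|_\infty\leq(|B|/s)^{|\re z|}$ for
$|\re z|\leq\frac12$. We test the infimum defining the mixed norm with $\tau/(1+s)$. By
Fact~\ref{fact:tools}-\ref{item:dual}, there is a state $\kappa_0$ on $R$ with
\begin{align*}
 \big\|\Xi\nu_{XUB}\Xi^\dagger\big\|_{X|UB}
 \leq(1+s)^s\big\|\kappa_0^{s/2}\tau^{-s/2}\Xi|\nu\rangle\big\|^2
 \leq(1+s)^s\|v(s/2)\|^2,
\end{align*}
where
\begin{align*}
 \kappa:=\kappa_0+s\nu_R,\qquad
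 v(z):=\tau^{-z}\nu_U^z\,\big(\nu_{XU}^{-1}\otimes\kappa\big)^z|\nu\rangle.
\end{align*}
The second inequality uses $\kappa_0^s\leq\kappa^s$. By \eqref{eq:moment} with $Y=XU$, $Q=B$, and
$\epsilon=s$, we have $\|v(z)\|\leq(|B|/s)^{2|\re z|}$. Thus \eqref{eq:taylor} applies to
$h(z):=\langle v(\bar z)|v(z)\rangle$. Its derivative satisfies
\begin{align*}
 \tfrac12h'(0)&=-\Tr[\nu_{UB}\log\tau]-H(U)+H(XU)+\Tr[\nu_R\log\kappa]\\
 &\leq H(UB)-H(U)+H(XU)-H(XUB)+\log(1+s).
\end{align*}
Here we used $\tau\geq\nu_{UB}$, nonnegativity of $D(\nu_R\|\kappa/(1+s))$, and $H(R)=H(XUB)$.
This proves \eqref{eq:exp_out}.

To prove \eqref{eq:exp_in}, let $|\nu\rangle$ now purify $\nu_{XUSD}$ with $\nu_R>0$, and let
$\tau\in\cS_+(UD)$ be arbitrary. The vector $|y\rangle:=\tau^{s/2}\nu_{UD}^{-s/2}|\nu\rangle$ has
$\|y\|^2=\Tr[\tau^s\nu_{UD}^{1-s}]\leq1$ by H\"older's inequality. Using
Fact~\ref{fact:tools}-\ref{item:dual} with $\kappa=\nu_R$, and then the Cauchy--Schwarz
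inequality,
\begin{align*}
 \big\|\tau^{-s/2}\e^{sZ/2}\Xi\nu_{XUSD}\Xi^\dagger\e^{sZ/2}\tau^{-s/2}\big\|_\alpha
 \geq\big|\langle y|\nu_R^{s/2}\tau^{-s/2}\e^{sZ/2}\Xi|\nu\rangle\big|^2=|h(s/2)|^2,
\end{align*}
where now
\begin{align*}
 h(z):=\langle\nu|\,\nu_{UD}^{-z}\nu_U^z\;\e^{zZ}\;\nu_{XU}^{-z}\nu_{XUSD}^z\,|\nu\rangle.
\end{align*}
This function does not depend on $\tau$. Apply \eqref{eq:moment2} to the bra with $(Y,Q)=(U,D)$
and to the ket with $(Y,Q)=(XU,SD)$. This gives
$|h(z)|\leq(|S||D|^2\e^{\|Z\|_\infty})^{|\re z|}$, so \eqref{eq:taylor} applies again. Since
\begin{align*}
 h'(0)=H(UD)-H(U)+\Tr[Z\nu_S]+H(XU)-H(XUSD),
\end{align*}
we obtain \eqref{eq:exp_in}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:code}]
Let $d:=|X|$. The hypotheses imply $J_S\leq\beta d\one$ and $\Tr_XT\leq d\one$. Decreasing $t$ or
$\mu$ strengthens the claim, so we may assume $t\leq\beta d$ and $\mu\leq d$. Put
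$K:=\lceil\beta d/t\rceil$ and $L:=\lfloor d/\mu\rfloor$. Then $L/K\geq t/(4\beta\mu)$.

Let $Y:=X\otimes\operatorname{ran}\Pi$. The operator $J$ is supported on $SAY$, and
$J_{SY}\leq\beta d\,\one_S\otimes\pi_Y$. Draw $V_1,\dots,V_K$ independently, each a product of
uniform Heisenberg--Weyl unitaries on $X$ and on $\operatorname{ran}\Pi$. Draw $W_1,\dots,W_L$
likewise on $X$ alone. The mean of $V_kJ_{SY}V_k^\dagger$ is at most $t\one_S\otimes\pi_Y$, and
the mean of $W_lTW_l^\dagger$ is at most $(\mu/d)\one$. By Fact~\ref{fact:chernoff}, there are
choices with
\begin{align}
 \sum_kV_kJ_{SY}V_k^\dagger&\leq(2Kt+\beta d\ell)\,\one_S\otimes\pi_Y
 \leq Kt(2+\ell)\,\one_S\otimes\pi_Y,\label{eq:cover}\\
 \sum_lW_lTW_l^\dagger&\leq(2L\mu/d+\ell)\one\leq(2+\ell)\one.\label{eq:pack}
\end{align}

Bob holds the half $Y$ of a maximally entangled state, so Alice holds a purification of
$\vartheta_S\otimes\pi_Y$. For the message $l$, define
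\begin{align*}
 \theta^{k|l}:=\frac{V_kW_lJ^\vartheta W_l^\dagger V_k^\dagger}{Kt(2+\ell)}.
\end{align*}
The unitaries commute up to phases, so \eqref{eq:cover} gives
$\sum_k\theta^{k|l}_{SY}\leq\vartheta_S\otimes\pi_Y$. Alice applies the instrument of
Fact~\ref{fact:tools}-\ref{item:steer} and uses its outcome $k$ as the seed. On the extra outcome
she uses the seed $1$ and any input.

Bob applies $V_k^\dagger$. Summed over the outcomes, the state of $SAXUD$ is then at least
$W_lJ^\vartheta W_l^\dagger/(t(2+\ell))$. He supplies $D$ to the channel and measures $XUB$ with
the operators $W_lTW_l^\dagger/(2+\ell)$, which extend to a POVM by \eqref{eq:pack}. As $W_l$
acts on $X$ only, each message is decoded with probability at least
$\Tr[T\cN(J^\vartheta)]/(t(2+\ell)^2)$. Together with the bound on $L/K$, this proves the lemma.
\end{proof}

\section{Strong Converse Exponent (Bounds on Success Probability)}\label{sec:exponent}

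\subsection{Converse Bound}

We allow the channel to change from one use to the next.

\begin{theo}\label{theo:converse}
For every $\alpha>1$, any code with $M$ messages that uses $\W_1,\dots,\W_n$ in this order has
\begin{align*}
 \Pr\{\hat m=m\}\leq\exp\left\{-\frac{\alpha-1}{\alpha}
 \Big(\log M-\sum_{i=1}^nC_\alpha(\W_i)\Big)\right\}.
\end{align*}
\end{theo}

\begin{proof}
We may assume that each $C_\alpha(\W_i)$ is finite. Let $\Gamma_i$ be the operator on $S_i$ from
Lemma~\ref{lemm:oneuse}, and write $\Gamma_{>i}:=\bigotimes_{j>i}\Gamma_j$. Let $\mathsf M$ be an
untouched copy of the message. Let $\rho_i$ be the state just after use $i$, and let $Y_i$ consist
of all of Bob's registers at that time. Define
\begin{align*}
 \Phi_i:=\big\|\Gamma_{>i}\,\rho_i\,\Gamma_{>i}^\dagger\big\|_{\mathsf MS_{>i}|Y_i}.
\end{align*}
Initially, $\mathsf M,S_1,\dots,S_n$, and $Y_0$ are in a product state. Hence
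$\Phi_0\leq\|\pi_{\mathsf M}\|_\alpha=M^{-s}$.

Let $\rho_i'$ be the state just before use $i$, when Bob holds $UD_i$. Alice's operations do not
change the marginal on $\mathsf M$, $S_{\geq i}$, and Bob's registers. Bob's operations and
transmissions act on this marginal as a channel $Y_{i-1}\to UD_i$. By Fact~\ref{fact:norm}, the
operator $\theta:=\Gamma_{>i}\rho_i'\Gamma_{>i}^\dagger$ therefore satisfies
\begin{align*}
 \big\|\Gamma_i\theta\Gamma_i^\dagger\big\|_{XS_i|UD_i}\leq\Phi_{i-1},\qquad X:=\mathsf MS_{>i}.
\end{align*}
The $i$th channel commutes with conjugation by $\Gamma_{>i}$, so Lemma~\ref{lemm:oneuse} gives
$\Phi_i\leq\e^{sC_\alpha(\W_i)}\Phi_{i-1}$.

Finally, let $q$ be the joint distribution of $(m,\hat m)$. By Fact~\ref{fact:norm},
\begin{align*}
 \Phi_n\geq\sum_{\hat m}\|q(\cdot,\hat m)\|_\alpha\geq\sum_{\hat m}q(\hat m,\hat m)
 =\Pr\{\hat m=m\}.
\end{align*}
Combining the three bounds proves the theorem.
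\end{proof}

\subsection{Direct Bound}

The seed of one block can be carried in the message of the preceding block.

\begin{lemm}[Chaining]\label{lemm:chain}
A seeded $(n,K,L,p)$ code with $L\geq K$ yields, for each $b\in\mathds N$, a seeded
$(bn,K,\lfloor L/K\rfloor^b,p^b)$ code. It also yields a plain $(bn,\lfloor L/K\rfloor^b)$ code
with success probability at least $p^b/K$.
\end{lemm}

\begin{proof}
Write the message as $(m_1,\dots,m_b)$ with $m_j\in[\lfloor L/K\rfloor]$, and set $k_{b+1}:=1$.
For $j=b,\dots,1$, Alice encodes $l_j:=(m_j,k_{j+1})$ in block $j$ and obtains the seed $k_j$. She
can do this at the outset because she holds all state information. Given $k_1$, Bob runs the
blocks in increasing order and reads each further seed from the block before it.

Let $q(k|l)$ be the probability, in one block with message $l$, that the seed is $k$ and that Bob
decodes $l$ when using $k$. The blocks use independent resources. Hence all of them are decoded
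with probability $\sum_{k_1,\dots,k_b}\prod_jq(k_j|l_j)$. Summing over $k_1$, then $k_2$, and so
on, bounds this below by $p^b$. For the plain code, Bob guesses $k_1$ uniformly.
\end{proof}

\begin{theo}[Exact exponent]\label{theo:exact}
For every finite-dimensional $\W$ and every $r\in\mathds R$, the limit
\begin{align*}
 E(r):=\lim_{n\to\infty}-\frac1n\log P(n,\lceil\e^{nr}\rceil)
\end{align*}
exists and equals $\sup_{\alpha>1}\frac{\alpha-1}{\alpha}(r-C_\alpha(\W))$. The same holds if
only plain codes are allowed.
\end{theo}

\begin{proof}
The argument applies to either class of codes.

\emph{Step 1: reduction to a Legendre transform.}
Keeping the best messages shows that $P(n,M)$ is non-increasing in $M$. Concatenation gives
$P(n+n',MM')\geq P(n,M)P(n',M')$. By Fekete's lemma, $E(r)$ exists and equals the infimum over
$n$. The same inequality shows that $E$ is midpoint convex.

Guessing gives $P(n,M)\geq1/M$. Replacing each $B_i$ by $\pi_B$ makes Bob's output independent of
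the message, so Fact~\ref{fact:tools}-\ref{item:twirl} gives $P(n,M)\leq|B|^{2n}/M$. Hence
\begin{align*}
 \max\{0,r-2\log|B|\}\leq E(r)\leq\max\{0,r\},
\end{align*}
and $E$ is convex. Its transform $E^*(s):=\sup_r\{sr-E(r)\}$ is infinite outside $[0,1]$. On
$[0,1]$ it is finite, nonnegative, convex, and lower semicontinuous, hence continuous. Thus
$E(r)=\sup_{0<s<1}\{sr-E^*(s)\}$. Theorem~\ref{theo:converse} gives $E^*(s)\leq sC_\alpha(\W)$,
and it remains to prove the reverse inequality.

We note that every seeded $(n,K,L,p)$ code satisfies
\begin{align}\label{eq:seeded}
 (L/K)^sp\leq2\,\e^{nE^*(s)}.
\end{align}
This is clear if $L<K$. Otherwise it follows from Lemma~\ref{lemm:chain} as $b\to\infty$, because
$M^sP(n',M)\leq\e^{n'E^*(s)}$ for all $n'$ and $M$.

Fix a normalized pair $(J,\tau)$ and a number $N$ with $N^\alpha>\max_\omega f_{J,\tau}(\omega)$.
By \eqref{eq:formulation}, it suffices to show $E^*(s)\geq-\log N$. Below, $\poly(n)$ may depend
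on this pair.

\emph{Step 2: decomposition of the encoder.}
Proposition~\ref{prop:fixed}-\ref{item:fix_in} gives $\omega\in\cS_+(S)$ such that
\begin{align*}
 G:=\big(\omega^{\frac1{2\alpha}}\otimes\tau^{-\frac s2}\big)J
 \big(\omega^{\frac1{2\alpha}}\otimes\tau^{-\frac s2}\big),\qquad G_0:=\Tr_AG
\end{align*}
satisfy $\Tr_{XUD}G_0^\alpha\leq N^\alpha\omega$. Take the spectral decompositions over distinct
positive eigenvalues,
\begin{align*}
 G_0^{\otimes n}=\sum_j\lambda_jQ_j,\qquad\omega^{\otimes n}=\sum_a\omega_a\Omega_a,\qquad
 \tau^{\otimes n}=\sum_b\tau_b\Pi_b.
\end{align*}
Let $O_{abj}:=\omega_a^{-1/(2\alpha)}\tau_b^{s/2}(\Omega_a\otimes\Pi_b)Q_j$. Since $\sum_jQ_j$
acts as the identity on the support of $G^{\otimes n}$, conjugating $G^{\otimes n}$ by
$\sum O_{abj}$ gives $J^{\otimes n}$. By Fact~\ref{fact:tools}-\ref{item:pinch},
\begin{align}\label{eq:Jdec}
 J^{\otimes n}\leq\poly(n)\sum_{a,b,j}\hat J_{abj},\qquad
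 \hat J_{abj}:=O_{abj}G^{\otimes n}O_{abj}^\dagger.
\end{align}
With $\gamma:=\lambda_j\omega_a^{-1/\alpha}$, we have
\begin{align*}
 \Tr_{A^n}\hat J_{abj}=\gamma\tau_b^s\,(\Omega_a\otimes\Pi_b)Q_j(\Omega_a\otimes\Pi_b),\qquad
 \Tr_{(XUD)^n}Q_j\leq\lambda_j^{-\alpha}N^{n\alpha}\omega^{\otimes n}.
\end{align*}
So $\hat J_{abj}$ satisfies the first two conditions of \eqref{eq:flat} with $\Pi=\Pi_b$,
$\beta=\gamma\tau_b^s\Tr\Pi_b$, and $t=\gamma^{1-\alpha}\tau_b^sN^{n\alpha}$. The powers of
$\gamma$ cancel in
\begin{align}\label{eq:tbeta}
 t^{1-s}\beta^s=N^n(\tau_b\Tr\Pi_b)^s\leq N^n.
\end{align}

\emph{Step 3: decomposition of the test.}
Let $\rho:=\cN(J^\vartheta)_{XUB}$. Apply Proposition~\ref{prop:fixed}-\ref{item:fix_out} on the
support of $\rho_{UB}$. It gives a state $\sigma$ such that
$\bar G:=\sigma^{-s/2}\rho\sigma^{-s/2}$ has $\Tr_X\bar G^\alpha=\sigma$. The operator
$T_0:=\sigma^{-s/2}\bar G^{\alpha-1}\sigma^{-s/2}$ then satisfies $\Tr[T_0\rho]=1$. Write
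$\bar G^{\otimes n}=\sum_i\bar\lambda_i\bar Q_i$ and $\sigma^{\otimes n}=\sum_c\sigma_c\Sigma_c$
over distinct positive eigenvalues, and put
\begin{align*}
 \hat T_{ci}:=\Sigma_c\bar Q_i\Sigma_c,\qquad\mu_{ci}:=\sigma_c\bar\lambda_i^{-\alpha}.
\end{align*}
Then $0\leq\hat T_{ci}\leq\one$ and $\Tr_{X^n}\hat T_{ci}\leq\mu_{ci}\one$. Since
$\sigma_c^{-s}\bar\lambda_i^{\alpha-1}=\mu_{ci}^{-s}$, Fact~\ref{fact:tools}-\ref{item:pinch}
gives
\begin{align}\label{eq:Tdec}
 T_0^{\otimes n}\leq\poly(n)\sum_{c,i}\mu_{ci}^{-s}\,\hat T_{ci}.
\end{align}

\emph{Step 4: conclusion.}
Both sums have polynomially many terms. Therefore
\begin{align*}
 1=\Tr[T_0\rho]^n
 \overset{\text{(a)}}{\leq}\poly(n)\max_{a,b,j,c,i}\mu_{ci}^{-s}
 \Tr\left[\hat T_{ci}\,\cN^{\otimes n}\big(\hat J_{abj}^{\,\vartheta^{\otimes n}}\big)\right]
 \overset{\text{(b)}}{\leq}\poly(n)\,N^n\e^{nE^*(s)}.
\end{align*}
Here (a) uses \eqref{eq:Jdec} and \eqref{eq:Tdec}. For (b), we apply Lemma~\ref{lemm:code} to
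$\W^{\otimes n}$, where $\ell=O(n)$, followed by \eqref{eq:tbeta} and \eqref{eq:seeded}. Letting
$n\to\infty$ gives $E^*(s)\geq-\log N$.
\end{proof}

\section{Capacity (Bounds on Rate)}\label{sec:rate}

Expanding the mutual informations in \eqref{eq:C} gives
\begin{align}\label{eq:phi}
 C(\W)=\phi(\vartheta_S)-H(S)_\vartheta,\qquad
 \phi(\rho_S):=\sup_{\nu:\ \nu_S=\rho_S}\left\{H(XS|UD)_\nu-H(X|UB)_{\cN(\nu)}\right\}.
\end{align}

\subsection{Direct Bound}

\begin{theo}\label{theo:capacity}
For every $r<C(\W)$, there are plain $(n,\lceil\e^{nr}\rceil)$ codes whose success probability
tends to $1$.
\end{theo}

\begin{proof}
We may assume $r>0$. For a state $\nu$ with $\nu_S=\vartheta_S$, define
\begin{align*}
 r_1&:=D(\nu_{SXUD}\|\vartheta_S\otimes\pi_X\otimes\nu_{UD})=\log|X|+H(S)-H(XS|UD),\\
 r_2&:=\log|X|-H(X|UB)_{\cN(\nu)}.
\end{align*}
By \eqref{eq:phi}, we can choose $\nu$ and $\delta>0$ with $r_2-r_1-2\delta>r$.

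For a uniform Heisenberg--Weyl unitary $W$ on $X$, the ensemble $W\cN(\nu)_{XUB}W^\dagger$ has
Holevo information $r_2$. The coding theorem of \cite{Hol98,SW97} thus gives
$L=\lfloor\e^{n(r_2-\delta)}\rfloor$ unitaries $W_l$ on $X^n$ for which the states
$W_l\cN(\nu)_{XUB}^{\otimes n}W_l^\dagger$ can be distinguished with vanishing maximal error.

Let the parties share $K=\lceil\e^{n(r_1+\delta)}\rceil$ purified copies of
$\tau:=(\pi_X\otimes\nu_{UD})^{\otimes n}$, with Alice holding the purifying registers. The state
$\tau$ is invariant under each $W_l$. By Fact~\ref{fact:split} with $\alpha$ close to $1$, applied
on the support of $\tau$, the convex-splitting error of $W_l\nu_{SXUD}^{\otimes n}W_l^\dagger$
vanishes uniformly in $l$. By Uhlmann's theorem, Alice can produce $A^n$ and a seed $k$ such that
$S^nA^n$ and Bob's $k$th register are in the state $W_l\nu^{\otimes n}W_l^\dagger$, up to
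vanishing trace distance. This is a seeded $(n,K,L,1-o(1))$ code.

By Lemma~\ref{lemm:chain}, only the first seed of a chain remains to be delivered. For some fixed
large $n$ and $b$, the plain code of that lemma has $\lfloor L/K\rfloor^bp^b/K>1$. It beats random
guessing, so it defines a classical channel of positive capacity. Repeating this fixed code
delivers any $O(n)$ nats reliably in $O(n)$ uses. We use it to send the first seed, at a cost
independent of the length of the chain. For a sufficiently long fixed chain, the overall rate
exceeds $r$ and the error vanishes as $n\to\infty$. Other blocklengths are handled by leaving a
bounded number of uses idle.
\end{proof}

\subsection{Exponential Strong Converse}

\begin{theo}\label{theo:sc}
For every finite-dimensional $\W$, there are $c,s_0>0$ such that
\begin{align}\label{eq:cont}
 C(\W)\leq C_\alpha(\W)\leq C(\W)+c\,s\log^2(1/s),\qquad0<s\leq s_0.
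\end{align}
If $S$ is trivial, $c$ and $s_0$ depend only on $|B|$ and $|D|$. Consequently, $C(\W)$ is the
capacity, and $E(r)>0$ if and only if $r>C(\W)$. For fixed $\varepsilon<1$, every $(n,M)$ code
with error at most $\varepsilon$ satisfies $\log M\leq nC(\W)+O(\sqrt n\log n)$.
\end{theo}

\begin{proof}
The lower bound in \eqref{eq:cont} follows from Theorems~\ref{theo:converse} and
\ref{theo:capacity}.

For the upper bound, we first remove the constraint $\nu_S=\vartheta_S$. The function $\phi$ is
concave, because a classical label can be added to $U$. It is finite, because
$H(XS|UD)\leq H(X|U)+\log|S|$ and $H(X|UB)\geq H(X|U)-2\log|B|$. As $\vartheta_S>0$, there is a
supporting affine function at $\vartheta_S$. That is, some Hermitian $Z$ on $S$ satisfies
\begin{align}\label{eq:support}
 \phi(\rho)\leq\Tr[Z\rho]\quad\text{for all }\rho\in\cS(S),\qquad
 \phi(\vartheta_S)=\Tr[Z\vartheta_S].
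\end{align}
Put $\Gamma_0:=\e^{sZ/2}$ and $g:=\|\Gamma_0\vartheta_S\Gamma_0\|_\alpha$. The function $\log g$
is smooth in $s$ near $0$, and differentiation gives
\begin{align}\label{eq:g}
 \tfrac1s\log g=\Tr[Z\vartheta_S]-H(S)_\vartheta+O(s)=C(\W)+O(s).
\end{align}
Define the state $\omega_0$ by $\omega_0^{1/(2\alpha)}=g^{-1/2}|\Gamma_0\vartheta_S^{1/2}|$. By
polar decomposition, every pair $(J,\tau)$ satisfies
\begin{align}\label{eq:polar}
 f_{J,\tau}(\omega_0)^{1/\alpha}\geq g^{-1}\|\Gamma_0\theta\Gamma_0\|_{XS|UD},\qquad
 \theta:=J^\vartheta.
\end{align}

It suffices to bound $\|\cN(\theta)\|_{X|UB}/f_{J,\tau}(\omega_0)^{1/\alpha}$ uniformly in
$(J,\tau)$. The numerator is monotone in $J$ and the denominator is continuous in $J$, so we may
assume $J>0$. Rescale $J$ so that $\|\theta\|_{X|U}=1$. Take $\sigma_U$ from
Proposition~\ref{prop:fixed}-\ref{item:fix_out}, and put
$G:=\sigma^{-s/2}\theta_{XU}\sigma^{-s/2}$. Then
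\begin{align*}
 \nu_{SAXUD}:=G^{\frac{\alpha-1}2}\sigma^{-\frac s2}\,\theta\,\sigma^{-\frac s2}G^{\frac{\alpha-1}2}
\end{align*}
is an invertible state with $\nu_{XU}=G^\alpha$ and $\nu_U=\sigma$. Hence
$\theta=\Xi\nu\Xi^\dagger$ with $\Xi$ as in Lemma~\ref{lemm:expansion}. This operator acts on $XU$
only, so $\cN(\theta)=\Xi\,\cN(\nu)\,\Xi^\dagger$. For small $s$,
\begin{align*}
 \frac1s\log\frac{\|\cN(\theta)\|_{X|UB}}{\|\Gamma_0\theta\Gamma_0\|_{XS|UD}}
 &\overset{\text{(a)}}{\leq}H(XS|UD)_\nu-H(X|UB)_{\cN(\nu)}-\Tr[Z\nu_S]+2c_0s\Lambda^2\\
 &\overset{\text{(b)}}{\leq}2c_0s\Lambda^2.
\end{align*}
In (a) we subtracted \eqref{eq:exp_in} from \eqref{eq:exp_out}, which cancels the unbounded term
$H(X|U)_\nu$. Step (b) is \eqref{eq:support}. With \eqref{eq:g}, \eqref{eq:polar}, and
$\Lambda=O(\log(1/s))$, this proves \eqref{eq:cont}. If $S$ is trivial, then $Z$ is the number
$C(\W)\in[0,2\log|B|]$ and \eqref{eq:g} has no remainder, which gives the stated dependence of the
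constants.

The remaining claims follow from Theorems~\ref{theo:converse} and \ref{theo:capacity}. For the
last one, choose $s=1/(\sqrt n\log n)$.
\end{proof}

\section{Applications in Quantum Information Theory}\label{sec:app}

\subsection{The Fully Quantum Gel'fand--Pinsker Channel}

When Bob has no input, one auxiliary register suffices.

\begin{coro}\label{coro:GP}
For every $\cN_{SA\to B}$ and $\vartheta_{S'S}$, the capacity \eqref{eq:GP} obeys an exponential
strong converse, with or without quantum feedback. The exact exponent is \eqref{eq:main}, where
\begin{align}\label{eq:GPalpha}
 C_\alpha(\W)=\sup_{J_{SAX}}\left\{I_\alpha^*\big(\cN(J^\vartheta)_{XB}\,\|\,\one_X\big)
 -\max_{\omega\in\cS(S)}D_\alpha^*\big(J^\omega_{SX}\,\|\,\omega_S\otimes\one_X\big)\right\}.
\end{align}
\end{coro}

\begin{proof}
In \eqref{eq:Calpha}, replace $X$ by $XU$ and $J$ by $\tau_U^{-s/2}J\tau_U^{-s/2}$. The covering
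term is unchanged. The packing term does not decrease, since its infimum is now restricted to
states $\tau_U\otimes\sigma_B$. This proves \eqref{eq:GPalpha}. For trivial $D$, the expression in
\eqref{eq:C} equals $I(XU:B)-I(XU:S)-I(U:B)$, so $C(\W)$ equals \eqref{eq:GP}. Now apply
Theorems~\ref{theo:exact} and \ref{theo:sc}.
\end{proof}

If $S$ is also trivial, the substitution $J=\nu_X^{-s/2}\nu_{AX}\nu_X^{-s/2}$ turns
\eqref{eq:GPalpha} into $\sup_\nu I_\alpha^*(\cN(\nu)_{XB}\|\nu_X)$. This recovers the exponent of
\cite{GW15,LY24}.

\subsection{Bipartite Gates and Channels}

Taking $S$ trivial in Theorems~\ref{theo:exact} and \ref{theo:sc} gives the following.

\begin{coro}\label{coro:gate}
For every channel $\cN_{AD\to FB}$, and in particular every bipartite unitary, the forward
entanglement-assisted capacity \eqref{eq:BHLS} obeys an exponential strong converse under all
adaptive protocols. The exact exponent is \eqref{eq:main}, where
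\begin{align*}
 C_\alpha(\cN)=\sup_{\rho_{XUAD}}\left\{I_\alpha^*\big(\cN(\rho)_{XUB}\,\|\,\one_X\big)
 -I_\alpha^*\big(\rho_{XUD}\,\|\,\one_X\big)\right\}.
\end{align*}
\end{coro}

\subsection{Causal State Information}

Suppose instead that Alice receives $S_i'$ only after use $i-1$. For a channel
$\mathcal F_{A_0S'\to AF_0}$, let $\cN^{\mathcal F}$ be the stateless bipartite channel
$\rho_{A_0D}\mapsto\cN\circ\mathcal F(\rho_{A_0D}\otimes\vartheta_{S'S})$, whose outputs $F_0F$ go
to Alice.

\begin{coro}
With causal state information, the capacity is $\sup_{\mathcal F}C(\cN^{\mathcal F})$ and it obeys
an exponential strong converse. The exact exponent is \eqref{eq:main} with
$\sup_{\mathcal F}C_\alpha(\cN^{\mathcal F})$ in place of $C_\alpha(\W)$.
\end{coro}

\begin{proof}
Nothing reaches Bob between two uses, so his actions in that interval can be placed before
Alice's. A causal code is therefore a code for a sequence
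$\cN^{\mathcal F_1},\dots,\cN^{\mathcal F_n}$, and Theorem~\ref{theo:converse} applies.
Conversely, every code for a fixed $\cN^{\mathcal F}$ is a causal code. The convexity argument in
Step~1 of the proof of Theorem~\ref{theo:exact} also holds for causal codes, and these two
observations give $E^*(s)=s\sup_{\mathcal F}C_\alpha(\cN^{\mathcal F})$. Finally, the constants in
\eqref{eq:cont} do not depend on $\mathcal F$.
\end{proof}

\subsection{Transmission of Quantum Information}

With free entanglement, teleportation and dense coding show that the optimal entanglement fidelity
for sending a $d$-dimensional system equals $P(n,d^2)$. In all the models above, the
entanglement-assisted quantum capacity is thus half the classical one. Its strong converse
exponent at rate $q$ is $E(2q)$.

\section{Conclusions and Discussions}\label{sec:conclusion}

For channels with quantum state information at the sender, the trade-off between covering and
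packing determines the optimal exponent at every rate above capacity. The same trade-off governs
bipartite channels. There, covering supplies the correlations that Bob needs for his input, and
packing repays the communication spent on them.

Three questions remain. First, the suprema in \eqref{eq:Calpha} and \eqref{eq:C} range over
auxiliary registers of unbounded size, as they already do in \eqref{eq:GP} and \eqref{eq:BHLS}. Our
estimates are uniform in that size but give no algorithm for evaluating the suprema. Second, we do
not determine the error exponent below capacity. Third, the model excludes messages in both
directions at once, and state information that Bob receives in advance and acts on before
decoding. In the latter case, Bob's registers need not start out independent of $S^n$, which the
proof of Theorem~\ref{theo:converse} uses.

\appendix
\section{Two Fixed-Point Properties}\label{app:fixed}

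\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
For Hermitian $Z$, we use the derivative
\begin{align*}
 \frac{\mathrm d}{\mathrm du}\Big|_{u=0}\Tr\left[(\e^{uZ}G\e^{uZ})^q\right]=2q\Tr[ZG^q].
\end{align*}
It holds for $G\geq0$ and $q\geq1$, and for $G>0$ and all real $q$.

Item~\ref{item:fix_out}: Write $G_\sigma:=\sigma^{-s/2}\rho\sigma^{-s/2}$. Since $\rho_Y>0$, the
trace of $G_\sigma$ diverges at the boundary of $\cS(Y)$. So $\Tr G_\sigma^\alpha$ attains its
minimum $1$ at some $\sigma>0$. For Hermitian $Z$ on $Y$, let
\begin{align*}
 O_u:=\e^{uZ}\sigma^{-s/2},\qquad c_u:=\Tr[(O_uO_u^\dagger)^{-1/s}],\qquad
 \sigma_u:=|O_u|^{-2/s}/c_u.
\end{align*}
Polar decomposition gives
$\Tr G_{\sigma_u}^\alpha=c_u^{\alpha s}\Tr[(\e^{uZ}G_\sigma\e^{uZ})^\alpha]$. Its derivative at
$u=0$ is $2\alpha\Tr[Z(\Tr_XG_\sigma^\alpha-\sigma)]$, and this vanishes for all $Z$.

Item~\ref{item:fix_in}: Choose $\eta>0$ with $(1+\eta|S|)\max f\leq N^\alpha$. The function
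$f(\omega)(\det\omega)^\eta$ attains its positive maximum at some $\omega>0$. Put
$G:=\omega^{1/(2\alpha)}\rho\,\omega^{1/(2\alpha)}$. For Hermitian $Z$ on $S$, let
\begin{align*}
 O_u:=\e^{uZ}\omega^{1/(2\alpha)},\qquad c_u:=\Tr[(O_uO_u^\dagger)^\alpha],\qquad
 \omega_u:=|O_u|^{2\alpha}/c_u.
\end{align*}
Then $f(\omega_u)=c_u^{-1}\Tr[(\e^{uZ}G\e^{uZ})^\alpha]$ and
$\det\omega_u=c_u^{-|S|}\e^{2\alpha u\Tr Z}\det\omega$. Stationarity at $u=0$ for all $Z$ gives
\begin{align*}
 \frac{\Tr_YG^\alpha}{f(\omega)}+\eta\one_S=(1+\eta|S|)\,\omega.
\end{align*}
Hence $\Tr_YG^\alpha\leq N^\alpha\omega$.
\end{proof}

\end{document}
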